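\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\def\Real{\mathbb{R}}
\def\PD{\mathrm{PD}}
\def\<{\langle}
\def\>{\rangle}
\def\one{\mathbf{1}}
\def\be{\mathbf{e}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Superlinear Convergence of $V$-BFGS Methods\\
is Equivalent to Strict Convexity of the Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the convergence of the $V$-BFGS methods, which Kanamori and Ohara obtained by replacing the Kullback-Leibler divergence in Fletcher's variational problem with the Bregman divergence of a potential $V(\det B)$. Convexity of the potential is needed for the geometry, but the update formula makes sense without it. We ask what this convexity means for the optimization algorithm. We prove that the $V$-BFGS method with a Wolfe line search converges globally and Q-superlinearly, on all strongly convex functions with Lipschitz Hessian, if and only if $V(\det B)$ is strictly convex. No growth condition on $V$ is required. In particular the affine invariant methods, which scale the matrix by $(s^\top y/s^\top Bs)^\rho$ before each BFGS update, have this property in dimension $n$ exactly for $-1/(n-1)<\rho<1$. The Oren-Luenberger scaling $\rho=1$ is thus an endpoint of the superlinear range. The proof combines a bound on the length of the path of iterates, valid for arbitrary scaling factors, with a Pythagorean relation for the logarithms of the eigenvalues.
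\end{abstract}

\section{Introduction}
\label{sec:intro}
This article relates the convergence of a family of quasi-Newton methods to the geometry from which the family is derived. The problem to be solved is
\begin{align*}
 \text{minimize}\ f(x),\quad x\in\Real^n,\qquad n\geq2,
\end{align*}
for a smooth and strongly convex $f$. From a point $x_k$ and a positive definite matrix $B_k$, a quasi-Newton method computes
\begin{align*}
 g_k=\nabla f(x_k),\quad s_k=-\alpha_kB_k^{-1}g_k,\quad x_{k+1}=x_k+s_k,\quad y_k=g_{k+1}-g_k,
\end{align*}
with a step length $\alpha_k>0$. The \emph{self-scaling BFGS update} multiplies $B_k$ by a factor $\theta_k>0$ and then applies the BFGS formula:
\begin{align}
 \label{eqn:update}
 B_{k+1}=\theta_k\bigg(B_k-\frac{B_ks_ks_k^\top B_k}{s_k^\top B_ks_k}\bigg)+\frac{y_ky_k^\top}{s_k^\top y_k}.
\end{align}

For $\theta_k=1$, Fletcher \cite{F91} characterized $B_{k+1}$ as the solution of a variational problem. Kanamori and Ohara \cite{KO1} read that problem as a Bregman projection of $B_k$ onto the set $\{B\mid Bs_k=y_k\}$, and replaced its potential $-\log\det B$ with a strictly convex function $V(\det B)$. The resulting \emph{$V$-BFGS update} is \eqref{eqn:update} with
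\begin{align}
 \label{eqn:V-factor}
 \theta_k=\frac{\nu(\det B_{k+1})}{\nu(\det B_k)},\qquad \nu(z)=-zV'(z).
\end{align}
They showed that the affine invariant members of the family are those with $\nu(z)$ proportional to a power $z^\gamma$. For these,
\begin{align}
 \label{eqn:rho-factor}
 \theta_k=\bigg(\frac{s_k^\top y_k}{s_k^\top B_ks_k}\bigg)^{\rho},
\end{align}
and strict convexity of the potential amounts to $-1/(n-1)<\rho<1$. They also noticed that the scaling of Oren and Luenberger \cite{OL}, $\rho=1$, falls just outside this range, and proposed to look for connections between the geometry and the numerical behaviour.

The formulae \eqref{eqn:V-factor} and \eqref{eqn:rho-factor} can be used whether or not the potential is convex. It is therefore natural to ask whether the convexity can be detected from the sequence $\{x_k\}$.

The known results leave this open. For $\theta_k=1$, global and Q-superlinear convergence is Powell's theorem \cite{P76}; see \cite{BN} for a proof by the trace and the determinant, and \cite{RN,JJM} for explicit rates. For $\rho=1$, Nocedal and Yuan \cite{NY} proved global convergence, and gave an example in which the step lengths needed for a superlinear rate approach $2$ and $1/2$ alternately. Al-Baali \cite{AB} obtained global and superlinear convergence by restricting the factors, in particular to $\theta_k\leq1$, and a local theory of scaled updates is given in \cite{YMT}. The factors \eqref{eqn:V-factor} may lie on either side of one and have no a priori bound. The closest result is \cite[Theorem 3]{KO2}, which gives convergence of the $V$-BFGS method on strongly convex $C^2$ functions when $\nu$ lies between two positive constants. It states no rate, and its hypothesis excludes every affine invariant member except BFGS itself.

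In this paper we show that strict convexity of $V(\det B)$ is necessary and sufficient for global Q-superlinear convergence on strongly convex functions with Lipschitz Hessian. The main difficulty lies in the sufficiency. The argument of \cite{KO2} applies the trace and the determinant to $B_k/\nu(\det B_k)$. It gives the $k$-th step the weight $1/\nu(\det B_{k+1})$, and for unbounded $\nu$ these weights might be summable. We instead prove two inequalities between the length of the path $\{x_k\}$ and the total correction made to the spectrum of $B_k$. Together they force both quantities to be finite.

The article is organized as follows. Section \ref{sec:main} defines the methods without assuming convexity and states the equivalence. In Section \ref{sec:length} we bound the length of the path for arbitrary scaling factors. Section \ref{sec:convex} proves convergence for strictly convex potentials, and Section \ref{sec:nonconvex} gives counterexamples for all the others. Section \ref{sec:conclusion} contains some remaining questions. The construction of the objective functions in the counterexamples is postponed to the Appendix.

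We use the following notation. The set of $n$ by $n$ symmetric positive definite matrices is $\PD(n)$, and $A\preceq B$ means that $B-A$ is positive semidefinite. The Euclidean norm and its operator norm are written $\|\cdot\|$, and the maximum norm $\|\cdot\|_\infty$. For $u\in\Real^n$, $\bar u$ is the mean of the coordinates and $u^\circ=u-\bar u\one$, where $\one=(1,\ldots,1)^\top$. The letter $C$ denotes positive constants that may change from line to line. They may depend on $n$, $f$, $V$, $x_0$, $B_0$ and the line search parameters, but never on iteration indices or on the parameter $\delta$ of Section \ref{sec:length}.

\section{$V$-BFGS Methods and Convexity of Potentials}
\label{sec:main}
We first determine when the implicit formula \eqref{eqn:V-factor} defines an update. Then we state the main result.

\subsection{Admissible functions}
Let $V:(0,\infty)\to\Real$ be twice continuously differentiable with $V'<0$, so that $\nu>0$. For $\zeta\in\Real$ put
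\begin{align*}
 \omega(\zeta)=\log\nu(e^\zeta),\qquad
 \psi(\zeta)=\zeta-(n-1)\omega(\zeta),\qquad
 \sigma(\zeta)=\zeta-n\omega(\zeta).
\end{align*}
Let $\zeta_k=\log\det B_k$ and $q_k=s_k^\top B_ks_k/s_k^\top y_k$, and suppose $s_k^\top y_k>0$. The matrix \eqref{eqn:update} is positive definite, with $\det B_{k+1}=\theta_k^{n-1}\det B_k/q_k$. Hence \eqref{eqn:V-factor} is equivalent to
\begin{align}
 \label{eqn:psi}
 \psi(\zeta_{k+1})=\psi(\zeta_k)-\log q_k,\qquad
 \log\theta_k=\omega(\zeta_{k+1})-\omega(\zeta_k).
\end{align}
The update therefore exists and is unique for all data precisely under the following condition.

\begin{definition}[admissible function]
The function $V$ is admissible if $\psi$ is a bijection of $\Real$.
\end{definition}

\begin{lemma}
\label{lem:convex}
The potential $V(\det B)$ is strictly convex on $\PD(n)$ if and only if $\sigma$ is strictly increasing. In this case $V$ is admissible.
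\end{lemma}
\begin{proof}
The function $G(r)=V(r^n)$ has derivative $-n\exp(-\sigma(n\log r)/n)$. Thus $G$ is strictly decreasing, and it is strictly convex if and only if $\sigma$ is strictly increasing. Necessity follows by restricting the potential to the matrices $rI$.

For sufficiency, write $V(\det B)=G((\det B)^{1/n})$. By Minkowski's determinant inequality, $(\det B)^{1/n}$ is strictly concave on a segment whose endpoints are not proportional. On any other nontrivial segment it is affine and not constant. In both cases the composition is strictly convex. Finally, $\psi=(\zeta+(n-1)\sigma)/n$ is a bijection when $\sigma$ is increasing.
\end{proof}

The potentials of \cite{KO1,KO2} satisfy $\beta(z):=z\nu'(z)/\nu(z)<1/n$, a condition due to Ohara and Eguchi \cite{OE}. It says that $\sigma'>0$, so Lemma \ref{lem:convex} covers all of them.

\subsection{Characterization of superlinear convergence}
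\begin{assumption}
\label{ass:f}
The function $f$ is twice continuously differentiable, and the level set $\mathcal L=\{x\mid f(x)\leq f(x_0)\}$ is convex. There are $m,L>0$ such that, for $x,x'\in\mathcal L$,
\begin{align*}
 mI\preceq\nabla^2f(x),\qquad \|\nabla^2f(x)-\nabla^2f(x')\|\leq L\|x-x'\|.
\end{align*}
\end{assumption}
Then $\mathcal L$ is compact, $f$ has a unique minimizer $x^*$, and
\begin{align}
 \label{eqn:grad-dist}
 m\|x-x^*\|\leq\|\nabla f(x)\|\leq C\|x-x^*\|,\qquad x\in\mathcal L.
\end{align}
Fix $0<c_1<1/2$ and $c_1<c_2<1$. All step lengths are assumed to satisfy the Wolfe conditions
\begin{align}
 \label{eqn:wolfe}
 f(x_{k+1})\leq f(x_k)+c_1g_k^\top s_k,\qquad g_{k+1}^\top s_k\geq c_2g_k^\top s_k.
\end{align}
We call the line search \emph{standard} if it returns $\alpha_k=1$ whenever this value satisfies \eqref{eqn:wolfe}. A run that reaches $x^*$ stops there, so we consider only runs with $g_k\neq0$ for all $k$. Such a run converges Q-superlinearly if $\|x_{k+1}-x^*\|/\|x_k-x^*\|\to0$.

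\begin{theorem}
\label{thm:main}
For an admissible $V$ the following statements are equivalent.
\begin{description}
 \item[(a)] The potential $V(\det B)$ is strictly convex on $\PD(n)$.
 \item[(b)] For all $f$ and $x_0$ satisfying Assumption \ref{ass:f} and all $B_0\in\PD(n)$, every run of the $V$-BFGS method with a standard line search converges Q-superlinearly to $x^*$.
\end{description}
\end{theorem}

\begin{corollary}
\label{cor:rho}
Let $\rho\in\Real$. The self-scaling method with the factor \eqref{eqn:rho-factor} has property {\rm(b)} if and only if
\begin{align*}
 -\frac1{n-1}<\rho<1.
\end{align*}
At each endpoint and for each $\eta>0$, there is a counterexample with $f\in C^\infty$, $\sup_x\|\nabla^2f(x)-I\|\leq\eta$, $\|B_0-I\|\leq\eta$, and $\alpha_k=1$ for all $k$.
\end{corollary}

The implication from (a) to (b) is part of Theorem \ref{thm:convergence}. The converse and the corollary are proved in Section \ref{sec:nonconvex}.

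\section{Length of the Path under Arbitrary Scaling}
\label{sec:length}
In this section Assumption \ref{ass:f} holds, and the factors $\theta_k>0$ in \eqref{eqn:update} are arbitrary. We introduce a measure of how much one update corrects the spectrum, and show that a long path requires many corrections.

\subsection{Logarithmic spectrum}
For $A,B\in\PD(n)$, let $\lambda_1(A,B)\leq\cdots\leq\lambda_n(A,B)$ be the eigenvalues of $A^{-1}B$, and let $u(A,B)\in\Real^n$ be the vector of their logarithms. As in \cite{RN}, we compare $B_k$ with the averaged Hessian
\begin{align*}
 A_k=\int_0^1\nabla^2f(x_k+rs_k)\,dr,\qquad A_ks_k=y_k.
\end{align*}
These matrices lie in a compact subset of $\PD(n)$, and
\begin{align}
 \label{eqn:eps}
 e^{-\varepsilon_k}A_k\preceq A_{k+1}\preceq e^{\varepsilon_k}A_k,\qquad
 \varepsilon_k=\frac{L}{2m}(\|s_k\|+\|s_{k+1}\|)\leq C.
\end{align}
With $t_k=\log\theta_k$, we define
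\begin{gather*}
 u_k=u(A_k,B_k),\qquad \xi_k=u(A_k,\theta_kB_k)=u_k+t_k\one,\qquad v_k=u(A_k,B_{k+1}),\\
 p_k=\xi_k-v_k,\qquad d_k=\|\xi_k\|^2-\|v_k\|^2=\|p_k\|^2+2\<p_k,v_k\>.
\end{gather*}
The minimax principle and \eqref{eqn:eps} give
\begin{align}
 \label{eqn:uv}
 \|u_{k+1}-v_k\|_\infty\leq\varepsilon_k.
\end{align}

When a single step is studied we drop the index $k$. For a given $\theta$, formula \eqref{eqn:update} commutes with linear changes of variables, so we may take $A=I$. With $\hat s=s/\|s\|$, $\hat B=\theta B$ and $\hat q=\hat s^\top\hat B\hat s$, the step has the \emph{normal form}
\begin{align}
 \label{eqn:normal}
 B_+=B'+\hat s\hat s^\top,\qquad B'=\hat B-\frac{\hat B\hat s\hat s^\top\hat B}{\hat q},\qquad g_+=g+s.
\end{align}
Here $B'\hat s=0$, and $\log\hat q=\log\det\hat B-\log\det B_+=\sum_ip_i$. The next lemma is due to Fletcher \cite{F70}; we include the short proof.

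\begin{lemma}
\label{lem:interlace}
At least one coordinate of $v$ is zero, and each $v_i$ lies between $0$ and $\xi_i$. In particular $p_iv_i\geq0$ for all $i$, and $d\geq\|p\|^2$.
\end{lemma}
\begin{proof}
Let $\lambda'_1\leq\cdots\leq\lambda'_{n-1}$ be the eigenvalues of $B'$ on $\hat s^\perp$. Since $\hat B-B'$ is positive semidefinite of rank one, $e^{\xi_i}\leq\lambda_i'\leq e^{\xi_{i+1}}$. The spectrum of $B_+$ is obtained by inserting $1$ into this list, say at position $j$. Then $e^{v_i}=\lambda'_i\in[e^{\xi_i},1]$ for $i<j$, and $e^{v_i}=\lambda'_{i-1}\in[1,e^{\xi_i}]$ for $i>j$.
\end{proof}

\subsection{Estimate of the length}
We record what is needed from the line search. Strong convexity and $f(x_{k+1})\leq f(x_k)$ give $-g_k^\top s_k\geq m\|s_k\|^2/2$. The first Wolfe condition then yields
\begin{align}
 \label{eqn:l2}
 \sum_k\|s_k\|^2<\infty.
\end{align}
Let $\kappa_k=g_{k+1}^\top s_k/g_k^\top s_k$. The second Wolfe condition says $\kappa_k\leq c_2$. The first one, together with
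\begin{align*}
 f(x_{k+1})-f(x_k)=\tfrac12(1+\kappa_k)g_k^\top s_k+O(\|s_k\|^3),
\end{align*}
gives $\kappa_k\geq2c_1-1-C\|s_k\|$. Hence there is $k_0$ such that
\begin{align}
 \label{eqn:kappa}
 1-\kappa_k^2\geq\mu:=1-\max\{c_2,1-c_1\}^2>0,\qquad k\geq k_0.
\end{align}
For these $k$ we have
\begin{align}
 \label{eqn:a}
 a_k:=\frac{(g_k^\top s_k)^2}{s_k^\top y_k}=\frac{s_k^\top y_k}{(1-\kappa_k)^2},\qquad
 C^{-1}\|s_k\|^2\leq a_k\leq C\|s_k\|^2.
\end{align}

Put $T=8/\mu$, and define
\begin{align*}
 M_i(A,B,g)=g^\top\bigg(A+\frac{B}{T\lambda_i(A,B)}\bigg)^{-1}g,\qquad i=1,\ldots,n.
\end{align*}
Roughly, $M_i$ is the squared norm of the part of $g$ that belongs to eigenvalues not much larger than $\lambda_i$. It is unchanged by linear changes of variables and by scaling of $B$. The following lemma says that a step with small $d_k$ reduces one of the $M_i$ and hardly increases those above it.

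\begin{lemma}
\label{lem:step}
Suppose $k\geq k_0$ and $d=d_k\leq d_*:=\mu^2/(256n)$. Write $a=a_k$, $M_i=M_i(A_k,B_k,g_k)$ and $M_i^+=M_i(A_k,B_{k+1},g_{k+1})$. If $j$ is the largest index with $v_j=0$, then
\begin{align*}
 M_i^+\leq2a\ \ (i\leq j),\qquad
 M_j^+\leq M_j-\frac{\mu a}2,\qquad
 M_i^+\leq(1+d)M_i\ \ (i>j).
\end{align*}
\end{lemma}
\begin{proof}
We use the normal form \eqref{eqn:normal}, in which $a=(g^\top\hat s)^2$. Since $|\log\hat q|\leq\sqrt{nd}\leq1/16$, we have $1/2\leq\hat q\leq2$. Let $g_\perp$ be the component of $g$ orthogonal to $\hat s$, and for $\tau>0$ put
\begin{gather*}
 M(\tau)=g^\top(I+\hat B/\tau)^{-1}g,\qquad
 M^+(\tau)=g_+^\top(I+B_+/\tau)^{-1}g_+,\\
 R=R(\tau)=g_\perp^\top(I+B'/\tau)^{-1}g_\perp .
\end{gather*}
Then $M_i=M(Te^{\xi_i})$ and $M_i^+=M^+(Te^{v_i})$. Both $M$ and $M^+$ are increasing in $\tau$. Since $g_+=g_\perp+\kappa(g^\top\hat s)\hat s$, inequality \eqref{eqn:kappa} gives
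\begin{align}
 \label{eqn:Mplus}
 M^+(\tau)=\frac{\kappa^2a}{1+1/\tau}+R\leq a+R-\mu a.
\end{align}
The vector $\hat B\hat s$ is parallel to $g$, so $\hat B=B'+(\hat q/a)gg^\top$. Also $g^\top(I+B'/\tau)^{-1}g=a+R$. The formulae for the inverse and the determinant of a rank-one modification give
\begin{align}
 \label{eqn:X}
 M(\tau)=\frac{a+R}{X},\qquad
 X:=1+\frac{\hat q(a+R)}{a\tau}
 =\Big(1+\frac1\tau\Big)\frac{\det(I+\hat B/\tau)}{\det(I+B_+/\tau)}.
\end{align}

The function $h(x)=\log(1+e^x/\tau)$ satisfies $0\leq h''\leq1/4$. As $v_i$ lies between $0$ and $\xi_i$, we have
\begin{align*}
 h(\xi_i)-h(v_i)-h'(0)p_i=\int_{v_i}^{\xi_i}(h'(x)-h'(0))\,dx\leq\frac{\xi_i^2-v_i^2}8 .
\end{align*}
Summing over $i$ and using the convexity of $h$, we obtain
\begin{align*}
 \log X\leq h(0)+h'(0)\log\hat q+d/8\leq h(\log\hat q)+d/8.
\end{align*}
Since $e^{d/8}-1\leq d/4$, it follows that
\begin{align}
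 \label{eqn:R}
 X\leq\Big(1+\frac{\hat q}\tau\Big)e^{d/8},\qquad
 \frac{\hat qR}{a\tau}\leq\Big(1+\frac{\hat q}\tau\Big)\frac d4.
\end{align}
In particular $R(T)\leq a(1+2T)d/4\leq a$. By \eqref{eqn:Mplus} and \eqref{eqn:X}, both $M(T)$ and $M^+(T)$ are at most $2a$. This proves the first assertion, because $v_i\leq0$ for $i\leq j$.

Now let $\tau\geq T$, so that $\hat q/\tau\leq\mu/4\leq1/4$. From \eqref{eqn:X}, \eqref{eqn:R} and $(a+R)^2\leq a^2+2R(a+R)$ we get
\begin{align*}
 a+R-M(\tau)&\leq\frac{\hat q(a+R)^2}{a\tau}
 \leq\frac{\hat qa}\tau+2\,\frac{\hat qR}{a\tau}\,XM(\tau)\\
 &\leq\frac{\mu a}4+\frac12\Big(\frac54\Big)^2e^{1/8}\,d\,M(\tau)
 \leq\frac{\mu a}4+d\,M(\tau).
\end{align*}
With \eqref{eqn:Mplus} this gives
\begin{align}
 \label{eqn:decrease}
 M^+(\tau)\leq(1+d)M(\tau)-\frac{3\mu a}4,\qquad\tau\geq T.
\end{align}
For $i>j$ we have $0<v_i\leq\xi_i$, and the third assertion follows from \eqref{eqn:decrease} at $\tau=Te^{v_i}$. Finally $|\xi_j|=|p_j|\leq\sqrt d$, whence
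$M_j\geq e^{-\sqrt d}M(T)\geq M(T)-2a\sqrt d$. Thus \eqref{eqn:decrease} at $\tau=T$ yields
\begin{align*}
 M_j^+\leq M_j+\Big(2\sqrt d+2d-\frac{3\mu}4\Big)a\leq M_j-\frac{\mu a}2,
\end{align*}
which is the second assertion.
\end{proof}

\begin{theorem}[length of the path]
\label{thm:length}
For arbitrary factors $\theta_k>0$ and all $N>K\geq k_0$,
\begin{align*}
 \bigg(\sum_{k=K}^{N-1}\|s_k\|\bigg)^2\leq
 C\bigg(\sum_{k=K}^{N-1}\|s_k\|^2\bigg)
 \bigg(1+\sum_{k=K}^{N-1}\big(\min\{d_k,1\}+\varepsilon_k\big)\bigg).
\end{align*}
\end{theorem}
The Cauchy-Schwarz inequality would give $N-K$ as the last factor. The theorem says that a step needs to be counted only to the extent that the spectrum is corrected or the Hessian changes.

\begin{proof}
Let $c=\sqrt{2+\mu/2}-\sqrt2$ and $W=1+2\sqrt2/c$. For $\delta>0$ define
\begin{align*}
 \Lambda(A,B,g)=\sum_{i=1}^nW^i\min\big\{\sqrt{M_i(A,B,g)},\,\delta\big\},
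\end{align*}
so that $0\leq\Lambda\leq C\delta$. Put $\Lambda_k=\Lambda(A_k,B_k,g_k)$ and $\Lambda_k^+=\Lambda(A_k,B_{k+1},g_{k+1})$. We claim that for $k\geq k_0$
\begin{align}
 \label{eqn:Lambda}
 \frac c2\sqrt{a_k}+\Lambda_k^+-\Lambda_k\leq C\Big(\delta\min\{d_k,1\}+\frac{a_k}\delta\Big).
\end{align}
The left side is at most $C(\sqrt a+\delta)$. This proves the claim if $3a>\delta^2$, and also if $3a\leq\delta^2$ and $d>d_*$.

In the remaining case $3a\leq\delta^2$ and Lemma \ref{lem:step} applies. As $M_j^+\leq2a$, we have
\begin{align*}
 \min\{\sqrt{M_j},\delta\}\geq\sqrt{M_j^++\mu a/2}\geq\sqrt{M_j^+}+c\sqrt a.
\end{align*}
So the $j$-th term of $\Lambda$ decreases by at least $cW^j\sqrt a$. The terms with $i<j$ increase in total by at most $\sqrt{2a}\,W^j/(W-1)=cW^j\sqrt a/2$. The terms with $i>j$ increase by at most $C\delta d$. This proves \eqref{eqn:Lambda}.

When $A_k$ is replaced with $A_{k+1}$, each $M_i$ grows at most by the factor $e^{\varepsilon_k}$, by \eqref{eqn:eps} and \eqref{eqn:uv}. Hence $\Lambda_{k+1}\leq\Lambda_k^++C\delta\varepsilon_k$. Summing \eqref{eqn:Lambda} and using \eqref{eqn:a}, we find
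\begin{align*}
 \sum_{k=K}^{N-1}\|s_k\|\leq
 C\delta\bigg(1+\sum_{k=K}^{N-1}\big(\min\{d_k,1\}+\varepsilon_k\big)\bigg)
 +\frac C\delta\sum_{k=K}^{N-1}\|s_k\|^2.
\end{align*}
Minimization over $\delta$ completes the proof.
\end{proof}

\section{Convergence for Strictly Convex Potentials}
\label{sec:convex}
We return to the $V$-BFGS method, and assume in this section that $\sigma$ is strictly increasing. We prove an inequality in the direction opposite to Theorem \ref{thm:length}, and then combine the two. We write $b_k=\log\det A_k$ and $\omega_k=\omega(\zeta_k)$. The sequence $\{b_k\}$ is bounded, and
\begin{align}
 \label{eqn:means}
 n\bar u_k=\zeta_k-b_k,\quad n\bar v_k=\zeta_{k+1}-b_k,\quad
 t_k=\omega_{k+1}-\omega_k,\quad n\bar p_k=\sigma(\zeta_k)-\sigma(\zeta_{k+1}).
\end{align}

\subsection{A Pythagorean relation for the logarithmic spectrum}
For $\zeta,b\in\Real$ and $A,B\in\PD(n)$ define
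\begin{align*}
 J(\zeta,b)=\int_b^\zeta\big(\sigma(\zeta)-\sigma(r)\big)dr,\qquad
 Q(A,B)=\|u(A,B)^\circ\|^2+\frac2nJ(\log\det B,\log\det A).
\end{align*}
The function $J$ is a Bregman divergence on the real line, and is positive unless $\zeta=b$. For $\nu(z)=z^\gamma$ we have $Q=\|u\|^2-\gamma(\sum_iu_i)^2$. Unlike the $V$-Bregman divergence, $Q$ involves the eigenvalues through their logarithms, which makes it much less sensitive to a change of $A$.

\begin{lemma}
\label{lem:pythagoras}
The $V$-BFGS update satisfies $Q(A_k,B_k)=Q(A_k,B_{k+1})+D_k$, where
\begin{align*}
 D_k=\|p_k^\circ\|^2+2\<p_k,v_k\>+\frac2nJ(\zeta_k,\zeta_{k+1})
\end{align*}
is a sum of three nonnegative terms. Moreover $\min\{d_k,1\}\leq CD_k$ for $k\geq1$.
\end{lemma}
\begin{proof}
Since $u^\circ=\xi^\circ=v^\circ+p^\circ$, we have
\begin{align*}
 \|u^\circ\|^2-\|v^\circ\|^2=\|p^\circ\|^2+2\<p,v\>-2n\bar p\bar v.
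\end{align*}
The definition of $J$ and \eqref{eqn:means} give
\begin{align*}
 J(\zeta_k,b_k)-J(\zeta_{k+1},b_k)-J(\zeta_k,\zeta_{k+1})
 =(\sigma(\zeta_k)-\sigma(\zeta_{k+1}))(\zeta_{k+1}-b_k)=n^2\bar p\bar v.
\end{align*}
The identity follows, and the nonnegativity follows from Lemma \ref{lem:interlace}.

We have $d\leq D+n\bar p^2$. It therefore suffices to show $\bar p^2\leq CD$ when $D\leq1$. If $|v_i|\geq1$ for some $i$, then $|p_i|\leq\<p,v\>\leq D$, and $|\bar p|\leq|p_i|+\|p^\circ\|\leq2\sqrt D$.

Otherwise $\|v\|_\infty<1$ and $\|u^\circ\|\leq\sqrt n+1$. By Lemma \ref{lem:interlace} at step $k-1$ and \eqref{eqn:uv}, some coordinate of $u=u_k$ has modulus at most $\varepsilon_{k-1}$. So $\|u\|\leq C$. Hence $\zeta_k$ and $\zeta_{k+1}$ lie in a compact interval independent of $k$, on which $\sigma$ has a Lipschitz constant $L_\sigma$. As $\sigma$ is monotone,
\begin{align*}
 J(\zeta_k,\zeta_{k+1})\geq\frac{(\sigma(\zeta_k)-\sigma(\zeta_{k+1}))^2}{2L_\sigma}=\frac{n^2\bar p^2}{2L_\sigma},
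\end{align*}
and again $\bar p^2\leq CD$.
\end{proof}

\begin{lemma}
\label{lem:energy}
Let $E_N=\sum_{k<N}\varepsilon_k$. For all $N\geq1$,
\begin{align*}
 \max_{k\leq N}\|u_k\|_\infty\leq C(1+E_N),\qquad \sum_{k<N}D_k\leq C(1+E_N)^2.
\end{align*}
\end{lemma}
\begin{proof}
Put $E=E_N$, and let $S$ be the largest of the numbers $1$, $\|u_k\|_\infty$ $(k\leq N)$ and $\|v_k\|_\infty$ $(k<N)$. We first show that
\begin{align}
 \label{eqn:omega}
 |\omega_k|\leq C(S+E),\qquad k\leq N.
\end{align}
This is the step that makes a growth condition on $\nu$ unnecessary.

Let $k<N$, and consider the smallest coordinate $v_{k,1}\leq0$ of $v_k$. If $v_{k,1}<0$, then $v_{k,1}\geq\xi_{k,1}=u_{k,1}+t_k$, that is,
$\omega_{k+1}-v_{k,1}\leq\omega_k-u_{k,1}$.
If $v_{k,1}=0$, then $\zeta_{k+1}\geq b_k$. Hence $\sigma(\zeta_{k+1})\geq\sigma(b_k)$, which reads $\omega_{k+1}\leq\omega(b_k)+\bar v_k\leq CS$. In both cases \eqref{eqn:uv} gives
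\begin{align*}
 \omega_{k+1}-u_{k+1,1}\leq\max\{\omega_k-u_{k,1},\,CS\}+\varepsilon_k.
\end{align*}
The same argument with the largest coordinate, and all inequalities reversed, gives
\begin{align*}
 \omega_{k+1}-u_{k+1,n}\geq\min\{\omega_k-u_{k,n},\,-CS\}-\varepsilon_k.
\end{align*}
Now \eqref{eqn:omega} follows by induction on $k$. Since $|\zeta_k|\leq CS$, we also have $|\sigma(\zeta_k)|\leq C(S+E)$ for $k\leq N$.

Next we change the reference matrix. We have $\partial J(\zeta,b)/\partial b=\sigma(b)-\sigma(\zeta)$ and $|b_{k+1}-b_k|\leq n\varepsilon_k$. Together with \eqref{eqn:uv} this yields
\begin{align*}
 Q(A_{k+1},B_{k+1})\leq Q(A_k,B_{k+1})+C\varepsilon_k(S+E),\qquad k<N.
\end{align*}
By Lemma \ref{lem:pythagoras} we obtain
\begin{align}
 \label{eqn:Qsum}
 Q(A_k,B_k)+\sum_{l<k}D_l\leq C+CE(S+E),\qquad k\leq N.
\end{align}
Since $v_k$ has a zero coordinate, $\|v_k\|_\infty^2\leq4\|v_k^\circ\|^2\leq4Q(A_k,B_k)$. Thus \eqref{eqn:uv} and \eqref{eqn:Qsum} give $S^2\leq C(1+ES+E^2)$, and so $S\leq C(1+E)$. Substituting this into \eqref{eqn:Qsum} proves the second inequality.
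\end{proof}

\subsection{Global and superlinear convergence}
\begin{theorem}
\label{thm:convergence}
Let $V(\det B)$ be strictly convex, let Assumption \ref{ass:f} hold, and let $B_0\in\PD(n)$. Every run of the $V$-BFGS method with Wolfe step lengths has the following properties.
\begin{description}
 \item[(i)] $\sum_k\|s_k\|<\infty$, the matrices $B_k$ and $B_k^{-1}$ are bounded, and $x_k\to x^*$.
 \item[(ii)] $\theta_k\to1$ and $\|(B_k-\nabla^2f(x^*))s_k\|/\|s_k\|\to0$.
 \item[(iii)] If the line search is standard, then $\alpha_k=1$ for all large $k$ and the convergence is Q-superlinear. If also $\beta(z)<1/n$ for all $z$, then
 \begin{align*}
  \sum_k\frac{\|x_{k+1}-x^*\|^2}{\|x_k-x^*\|^2}<\infty.
 \end{align*}
\end{description}
\end{theorem}
\begin{proof}
(i) Let $\ell_N=\sum_{k<N}\|s_k\|$, so that $E_N\leq C(1+\ell_N)$. Theorem \ref{thm:length} and Lemmas \ref{lem:pythagoras} and \ref{lem:energy} give
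\begin{align*}
 \ell_N-\ell_K\leq C\bigg(\sum_{k\geq K}\|s_k\|^2\bigg)^{1/2}(1+\ell_N),\qquad N>K\geq\max\{k_0,1\},
\end{align*}
where $C$ depends on neither $K$ nor $N$. By \eqref{eqn:l2} we can fix $K$ so that the coefficient of $1+\ell_N$ is at most $1/2$. Then $\ell_N\leq2\ell_K+1$ for all $N$.

Consequently $E_N$ is bounded. By Lemma \ref{lem:energy} the vectors $u_k$ are bounded, hence so are $B_k$ and $B_k^{-1}$, and $\sum_kD_k<\infty$. The second Wolfe condition now gives
\begin{align*}
 \|g_k\|\,\|s_k\|\leq C|g_k^\top s_k|\leq Cs_k^\top y_k\leq C\|s_k\|^2.
\end{align*}
Thus $g_k\to0$ and $x_k\to x^*$.

(ii) By Lemma \ref{lem:pythagoras}, both $\sum_kd_k$ and $\sum_kJ(\zeta_k,\zeta_{k+1})$ are finite. The sequence $\{\zeta_k\}$ is bounded, and $J$ is continuous and positive off the diagonal. Hence $\zeta_{k+1}-\zeta_k\to0$ and $t_k\to0$. If $\beta<1/n$, then $\sigma'$ has a positive lower bound on compact intervals, so $t_k^2\leq CJ(\zeta_k,\zeta_{k+1})$ and $\sum_kt_k^2<\infty$.

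In the normal form \eqref{eqn:normal}, we compute the change of $\operatorname{tr}-\log\det$ from $\hat B$ to $B_+$ in two ways:
\begin{align*}
 \frac{\|\hat B\hat s-\hat q\hat s\|^2}{\hat q}+(\hat q-1-\log\hat q)
 =\sum_i\int_{v_i}^{\xi_i}(e^x-1)\,dx\leq Cd.
\end{align*}
The last inequality uses the boundedness of $\xi_k$. As $\hat q$ stays in a compact subset of $(0,\infty)$, we get $\|\hat B\hat s-\hat s\|^2\leq Cd$. In the original variables this gives
\begin{align}
 \label{eqn:DM}
 \frac{\|(B_k-A_k)s_k\|^2}{\|s_k\|^2}\leq C(d_k+t_k^2).
\end{align}
Since $A_k\to\nabla^2f(x^*)$, (ii) follows.

(iii) We use the argument of Dennis and Mor\'e \cite{DM}. The vector $r_k=-B_k^{-1}g_k$ is parallel to $s_k$ and tends to zero. By (ii) and Taylor's formula,
\begin{align*}
 \nabla f(x_k+r_k)=o(\|r_k\|),\qquad f(x_k+r_k)-f(x_k)=\tfrac12g_k^\top r_k+o(\|r_k\|^2).
\end{align*}
Since $-g_k^\top r_k\geq\|r_k\|^2/C$ and $c_1<1/2$, the unit step satisfies \eqref{eqn:wolfe} for large $k$. For $\alpha_k=1$ we have $g_{k+1}=(A_k-B_k)s_k$ and $\|s_k\|\leq C\|g_k\|$. So \eqref{eqn:DM} gives $\|g_{k+1}\|^2/\|g_k\|^2\leq C(d_k+t_k^2)$, and both assertions follow from \eqref{eqn:grad-dist}.
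\end{proof}

\section{Failure of Superlinear Convergence without Strict Convexity}
\label{sec:nonconvex}
We reduce the construction of a counterexample to a recursion for the logarithmic spectrum. Both \eqref{eqn:V-factor} and \eqref{eqn:rho-factor} have the form
\begin{align}
 \label{eqn:rule}
 \log\theta_k=\Theta(\zeta_k,\log q_k),\qquad\Theta(\zeta,0)=0.
\end{align}
Suppose that the Hessian is a constant matrix $A$ with $\log\det A=b$, and that $A^{-1}B$ has eigenvalues $e^{v_1},\ldots,e^{v_n}$, now in any order. A step along the $i$-th eigenvector replaces $v$ with the vector $\mathcal R_i(v)$ given by
\begin{align*}
 \mathcal R_i(v)_i=0,\qquad \mathcal R_i(v)_l=v_l+\Theta(b+n\bar v,\,v_i)\quad(l\neq i).
\end{align*}

\begin{definition}[persistent orbit]
A persistent orbit consists of $b\in\Real$, vectors $v^j\in\Real^n$ and indices $i_j$ $(j\geq0)$ such that $v^{j+1}=\mathcal R_{i_j}(v^j)$ and $\inf_j|v^j_{i_j}|>0$.
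\end{definition}

The next lemma says that a smooth objective function can make the method visit the eigenvectors in the prescribed order. It is proved in Appendix \ref{app:realize}.

\begin{lemma}
\label{lem:realize}
Suppose that a rule \eqref{eqn:rule} has a persistent orbit, and let $0<\eta<e^{b/n}$. Then there are $f\in C^\infty(\Real^n)$ with $\sup_x\|\nabla^2f(x)-e^{b/n}I\|\leq\eta$, and a run with a standard line search and $B_0=e^{b/n}\operatorname{diag}(e^{v^0_1},\ldots,e^{v^0_n})$, that does not converge Q-superlinearly. If
\begin{align}
 \label{eqn:unit}
 2c_1-1\leq1-\exp(-v^j_{i_j})\leq c_2
\end{align}
for all $j$, then all step lengths are equal to one.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Theorem \ref{thm:convergence} and Lemmas \ref{lem:convex} and \ref{lem:realize}, it remains to find a persistent orbit when $\sigma$ is not strictly increasing. By \eqref{eqn:psi}, an application of $\mathcal R_i$ changes $\zeta=b+n\bar v$ to the number $\zeta_+$ with $\psi(\zeta_+)=\psi(\zeta)-v_i$, and adds $\omega(\zeta_+)-\omega(\zeta)$ to the coordinates other than $v_i$. A continuous injection of $\Real$ is strictly monotone, so there are three cases.

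\emph{Case 1: $\sigma$ is not injective.} Let $\sigma(\zeta')=\sigma(\zeta'')$ with $t=(\zeta''-\zeta')/n\neq0$. Then
$\omega(\zeta'')-\omega(\zeta')=\psi(\zeta'')-\psi(\zeta')=t$.
With $b=\zeta'+t$ we obtain the periodic orbit
\begin{align}
 \label{eqn:cycle}
 (-t,0,\ldots,0)\ \overset{\mathcal R_1}{\longmapsto}\ (0,t,\ldots,t)\ \overset{\mathcal R_2}{\longmapsto}\ (-t,0,\ldots,0),
\end{align}
along which $\zeta$ alternates between $\zeta'$ and $\zeta''$.

\emph{Case 2: $\sigma$ is decreasing and $\psi$ is increasing.} Since $\omega=\psi-\sigma$, we have
$|\omega(\zeta_+)-\omega(\zeta)|\geq|\psi(\zeta_+)-\psi(\zeta)|=|v_i|$.
Take $b=0$ and $v^0=(t,0,\ldots,0)$ with $t\neq0$, and apply $\mathcal R_1$ and $\mathcal R_2$ alternately. Before each step, the coordinate to be used in the following step is zero. Hence $|v^j_{i_j}|$ is nondecreasing.

\emph{Case 3: $\psi$ is decreasing.} If $v_i>0$, then $\zeta_+\geq\zeta$ and
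$(n-1)(\omega(\zeta_+)-\omega(\zeta))=\zeta_+-\zeta+v_i>0$.
Take $b=0$ and $v^0=(t,0,\ldots,0)$ with $t>0$, and let $i_j$ be the index of a largest coordinate of $v^j$. All coordinates remain nonnegative, and their sum does not decrease. Hence $v^j_{i_j}\geq t/n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rho}]
For $\rho\neq-1/(n-1)$, let $\nu(z)=z^\gamma$ with $\gamma=\rho/(1+(n-1)\rho)$. Then
\begin{align*}
 \psi(\zeta)=\frac{\zeta}{1+(n-1)\rho},\qquad
 \sigma(\zeta)=\frac{(1-\rho)\zeta}{1+(n-1)\rho},
\end{align*}
and \eqref{eqn:psi} gives \eqref{eqn:rho-factor}. Theorem \ref{thm:main} and Lemma \ref{lem:convex} decide property (b) for these $\rho$.

For $\rho=1$ we have $\sigma=0$, and \eqref{eqn:cycle} is an orbit with $b=0$ for every $t\neq0$. For $\rho=-1/(n-1)$, the map $\mathcal R_i$ distributes $v_i$ equally among the other coordinates. The choices made in Case 3 then give $t/n\leq v^j_{i_j}\leq t$. At both endpoints, a small $t>0$ ensures \eqref{eqn:unit} and $\|B_0-I\|\leq\eta$, and Lemma \ref{lem:realize} applies.
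\end{proof}

\begin{remark}
For the factor \eqref{eqn:rho-factor}, $\mathcal R_i$ is the $i$-th Gauss-Seidel step for the linear system $((1-\rho)I+\rho\one\one^\top)v=0$. The matrix of this system is positive definite exactly for $-1/(n-1)<\rho<1$. Corollary \ref{cor:rho} is thus a counterpart of the Ostrowski-Reich theorem \cite{Ost}, by which the Gauss-Seidel iteration for a symmetric matrix with positive diagonal has spectral radius less than one if and only if the matrix is positive definite.
\end{remark}

\section{Concluding Remarks}
\label{sec:conclusion}
We have shown that the condition which makes the $V$-BFGS update a Bregman projection is also the exact condition for global Q-superlinear convergence. This gives a precise instance of the connection between geometry and numerical behaviour suggested in \cite{KO1}. It also shows that raising the Oren-Luenberger factor to any power in $(0,1)$ restores superlinear convergence with unit steps. No safeguard is needed, and affine invariance is kept.

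Some questions remain. We use the Lipschitz continuity of the Hessian on the whole level set, even for global convergence. For bounded $\nu$ that conclusion holds for $C^2$ functions \cite{KO2}, and we do not know whether this is so for every strictly convex potential. Our counterexamples exclude a Q-superlinear rate, but not an R-superlinear one. Finally, the constants in Theorem \ref{thm:length} grow exponentially with $n$, so the present analysis does not tell which exponent $\rho$ is the most efficient.

\appendix
\section{Proof of Lemma \ref{lem:realize}}
\label{app:realize}
Each step of the orbit is realized by two iterations on a quadratic function. We first describe these iterations, and then join the quadratic functions by cutoff functions. Prescribing a run and interpolating the objective afterwards is a familiar way to build quasi-Newton examples; see for instance \cite{Dai,LLW}.

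\paragraph{The data at stage $j$.}
We maintain a quadratic function $F_j$ with minimizer $w_j$ and Hessian $G_j\in\PD(n)$, $\det G_j=e^b$. We also maintain a $G_j$-orthonormal basis $\be_1,\ldots,\be_n$, depending on $j$, and a number $r_j>0$ such that
\begin{align}
 \label{eqn:stage}
 B_{2j}\be_l=\exp(v^j_l)\,G_j\be_l\quad(l=1,\ldots,n),\qquad x_{2j}=w_j+r_j\be_{i_j}.
\end{align}
For $j=0$ take $F_0(x)=e^{b/n}\|x\|^2/2$, the rescaled coordinate basis, and any $r_0>0$.

\paragraph{The first iteration.}
Write $i=i_j$, and use the values and gradients of $F_j$. A step of length $\alpha$ from $x_{2j}$ leads to $w_j+\kappa r_j\be_i$, where $\kappa=1-\alpha\exp(-v^j_i)$. It satisfies the Wolfe conditions if and only if $2c_1-1\leq\kappa\leq c_2$. Let $\hat x_j$ be the trial point given by $\alpha=1$. We accept it if \eqref{eqn:unit} holds, and otherwise choose $\alpha$ so that $\kappa=c_2/2$. By persistence, $\hat x_j\neq w_j$ and
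\begin{align}
 \label{eqn:slow}
 \frac{\|g_{2j+1}\|}{\|g_{2j}\|}=|\kappa|\geq\kappa_*,
\end{align}
with $\kappa_*>0$ independent of $j$. The step is parallel to $\be_i$, so
\begin{align*}
 B_{2j+1}\be_l=\exp(v^{j+1}_l)\,G_j\be_l,\qquad l=1,\ldots,n.
\end{align*}

\paragraph{The second iteration.}
Since $v_i^{j+1}=0$, the unit step $s=-\kappa r_j\be_i$ leads to $x_{2j+2}=w_j$. Persistence also shows that $i'=i_{j+1}$ differs from $i$. For a number $r_{j+1}>0$ to be chosen below, put
\begin{gather*}
 g'=r_{j+1}G_j\be_{i'},\qquad Z=I+\frac{sg'^\top}{s^\top G_js},\qquad G_{j+1}=Z^\top G_jZ,\\
 F_{j+1}(x)=F_j(w_j)+g'^\top(x-w_j)+\tfrac12(x-w_j)^\top G_{j+1}(x-w_j).
\end{gather*}
As $g'^\top s=0$, we have $\det Z=1$. At $x_{2j+2}$ we use the value and the gradient of $F_{j+1}$. The value and the derivative along $s$ are the same as for $F_j$, so the unit step satisfies \eqref{eqn:wolfe}.

The gradient difference is $y=G_js+g'=Z^\top G_js$, and $s^\top y=s^\top G_js=s^\top B_{2j+1}s$. Thus $\theta_{2j+1}=1$. The matrix in parentheses in \eqref{eqn:update} annihilates $s$, and is therefore unchanged by congruence with $Z$. It follows that
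\begin{align*}
 B_{2j+2}=Z^\top B_{2j+1}Z.
\end{align*}
The vectors $\be_l'=Z^{-1}\be_l$ form a $G_{j+1}$-orthonormal basis and satisfy the first relation in \eqref{eqn:stage} at stage $j+1$. Moreover $r_{j+1}G_{j+1}\be'_{i'}=Z^\top g'=g'$. So the minimizer of $F_{j+1}$ is $w_{j+1}=w_j-r_{j+1}\be'_{i'}$, which is the second relation.

\paragraph{Joining the quadratic functions.}
We construct smooth functions $f_j$ and decreasing open sets $U_j$ such that $f_j=F_j$ on $U_j$, and $U_j$ contains $w_j$, $x_{2j}$, $\hat x_j$ and $x_{2j+1}$. Start with $f_0=F_0$ and $U_0=\Real^n$.

Given $f_j$ and $U_j$, choose a smooth function $\chi_j$ with compact support in $U_j\setminus\{x_{2j},\hat x_j,x_{2j+1}\}$ that equals one on an open ball $U_{j+1}$ centered at $w_j$. Set
\begin{align*}
 f_{j+1}=f_j+\chi_j\cdot(F_{j+1}-F_j).
\end{align*}
The choice of $\chi_j$ does not involve $r_{j+1}$. As $r_{j+1}\to0$, the coefficients of $F_{j+1}-F_j$ tend to zero, and the points $w_{j+1}$, $\hat x_{j+1}$ and $x_{2j+3}$ tend to $w_j=x_{2j+2}$. We choose $r_{j+1}$ so small that these points lie in $U_{j+1}$, and that $f_{j+1}-f_j$ and its derivatives of order at most $j+2$ have norm at most $2^{-j-1}\eta$ everywhere.

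The limit $f=\lim_jf_j$ is then infinitely differentiable and satisfies the stated bound on the Hessian. In particular it satisfies Assumption \ref{ass:f}. It coincides with $F_j$ near $x_{2j}$, $\hat x_j$ and $x_{2j+1}$, because all later modifications are supported in the support of $\chi_j$. Hence the iterations above form a run on $f$ with a standard line search. By \eqref{eqn:slow} and \eqref{eqn:grad-dist}, this run does not converge Q-superlinearly. If \eqref{eqn:unit} holds for all $j$, every step length is one. \qed

\begin{thebibliography}{99}
\bibitem{AB} M.~Al-Baali. Global and superlinear convergence of a restricted class of self-scaling methods with inexact line searches, for convex functions. \emph{Comput. Optim. Appl.}, 9:191--203, 1998.

\bibitem{BN} R.~H. Byrd and J.~Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. \emph{SIAM J. Numer. Anal.}, 26:727--739, 1989.

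\bibitem{Dai} Y.-H. Dai. Convergence properties of the BFGS algorithm. \emph{SIAM J. Optim.}, 13:693--701, 2002.

\bibitem{DM} J.~E. Dennis and J.~J. Mor\'e. A characterization of superlinear convergence and its application to quasi-Newton methods. \emph{Math. Comp.}, 28:549--560, 1974.

\bibitem{F70} R.~Fletcher. A new approach to variable metric algorithms. \emph{Comput. J.}, 13:317--322, 1970.

\bibitem{F91} R.~Fletcher. A new variational result for quasi-Newton formulae. \emph{SIAM J. Optim.}, 1:18--21, 1991.

\bibitem{JJM} Q.~Jin, R.~Jiang, and A.~Mokhtari. Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search. arXiv:2404.16731, 2024.

\bibitem{KO1} T.~Kanamori and A.~Ohara. A Bregman extension of quasi-Newton updates I: An information geometrical framework. arXiv:1010.2847, 2010.

\bibitem{KO2} T.~Kanamori and A.~Ohara. A Bregman extension of quasi-Newton updates II: Convergence and robustness properties. arXiv:1010.2846, 2010.

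\bibitem{LLW} B.~Liu, C.~Li, and Z.~Wen. The minimum Q-order of BFGS with exact line search is one. arXiv:2609.00596, 2026.

\bibitem{NY} J.~Nocedal and Y.~Yuan. Analysis of a self-scaling quasi-Newton method. \emph{Math. Program.}, 61:19--37, 1993.

\bibitem{OE} A.~Ohara and S.~Eguchi. Geometry on positive definite matrices and $V$-potential function. Research memorandum, The Institute of Statistical Mathematics, 2005.

\bibitem{OL} S.~S. Oren and D.~G. Luenberger. Self-scaling variable metric (SSVM) algorithms, Part I. \emph{Management Sci.}, 20:845--862, 1974.

\bibitem{Ost} A.~M. Ostrowski. On the linear iteration procedures for symmetric matrices. \emph{Rend. Mat. Appl.}, 14:140--163, 1954.

\bibitem{P76} M.~J.~D. Powell. Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In \emph{Nonlinear Programming}, SIAM-AMS Proc. 9, pages 53--72, 1976.

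\bibitem{RN} A.~Rodomanov and Yu.~Nesterov. New results on superlinear convergence of classical quasi-Newton methods. \emph{J. Optim. Theory Appl.}, 188:744--769, 2021.

\bibitem{YMT} H.~Yabe, H.~J. Mart\'inez, and R.~A. Tapia. On sizing and shifting the BFGS update within the sized-Broyden family of secant updates. \emph{SIAM J. Optim.}, 15:139--160, 2004.
\end{thebibliography}

\end{document}
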